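# The Price of Missing Data in Online Sequential Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Online Testing Problem (OTP) of Chen and Al Kontar (2025), an agent examines $T$ subjects, choosing adaptively among $d$ costly tests whose joint law is unknown. Skipping a test leaves an outcome missing, and it may leave the reward missing too. We determine what each loss costs. For net rewards in $[0,1]$ that the missing outcomes can move by at most $\eta$, the minimax regret is, up to universal constants,
$$\min\Big\{T,\ \ D^{1/3}T^{2/3},\ \ \sqrt{dDT}+D^{1/3}(\eta T)^{2/3}\Big\}.$$
Here $D=K$ for laws with $K$ unknown atoms ($d\le K\le 2^d$), and $D=d^2$ for Gaussian laws of any condition number. The central case is $\eta=0$. There, missing outcomes eventually cost exactly a factor $\sqrt d$ over full feedback, and Explore-Then-Commit is optimal precisely until $T\asymp d^3D$. Our method also improves the regret for online maximum entropy sampling from $\tilde O(d^3\sigma\sqrt T)$ to $O(d^2\sqrt T)$ plus terms logarithmic in the condition number $\sigma$.

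## 1. Introduction

A good testing policy stops once it knows enough, so the records it produces are incomplete. Chen and Al Kontar (2025) asked how this affects an agent that must learn its policy from those records. They proved that the regret is of order $T^{2/3}$ when the reward depends on skipped tests. They also proposed that order $\sqrt T$ is attainable when it does not, and proved this for one problem whose optimal policy is non-adaptive.

We prove that proposal for all bounded rewards and all adaptive policies, in both of their distributional models. We also find the optimal dependence on the number of tests, the size of the model and the horizon.

### 1.1. Motivating Applications

In quality control, a part may be inspected until it fails a test or is certified. The objective is the inspection cost, which is always observed, but the best order of tests depends on unknown correlations. In sequential search, as in Pandora's box with correlated values, the agent pays to inspect alternatives and keeps the best one inspected. In both cases outcomes are missing and rewards are not. Medical screening is an intermediate case when most of the net reward is observed and a small part depends on skipped tests.

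### 1.2. Brief Problem Description

Subject $t$ has a hidden vector of outcomes $x^{(t)}\in\mathbb R^d$, drawn independently from an unknown law $P$. The agent reveals coordinates one at a time. It stops with a set $S\subseteq[d]$ and takes a decision $y$ from a finite set $\mathcal Y$. It earns a net reward $r(x,S,y)\in[0,1]$, where $r$ is a known Borel function, and it sees only $x_S$.

After rescaling, this covers the rewards $f(x,y)-\sum_{i\in S}c_i$ of Chen and Al Kontar. It also covers bounded rewards of the form $f(x_S,S)$ considered in their Section 3.2. We call $r$ **$\eta$-hidden** if
$$|r(x,S,y)-r(x',S,y)|\le\eta\qquad\text{whenever }x_S=x'_S,$$
and **observed** if it is $0$-hidden.

### 1.3. Related Literature

With each test cost bounded by a constant, Chen and Al Kontar (2025) show that Explore-Then-Commit (ETC) has regret $\tilde O(dK^{1/3}T^{2/3})$ for laws with $K$ atoms and $\tilde O(d\sigma^2T^{2/3})$ for Gaussians. They prove a lower bound $\Omega(K^{1/3}T^{2/3})$ using hidden rewards. The split between $\sqrt T$ and $T^{2/3}$ is familiar from partial monitoring (Bartók et al. 2014) and from prediction with costly features and labels (Zolghadr et al. 2013). For general losses, the $\sqrt T$ bound in the latter work is exponential in $d$.

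Observed rewards are well understood for *independent* tests (Agarwal et al. 2024, Hu and Ghuge 2026, Zhuo and Nagarajan 2026). For independent tests with finite supports, Harada et al. (2026) match a full-feedback lower bound up to logarithms. Missing outcomes are therefore almost free in that setting.

For correlated tests, two general reductions are available. Tabular reinforcement learning (Azar et al. 2017) must pay for up to $2^dK$ states. If the support is known, linear bandit algorithms (Dani et al. 2008) give $\tilde O(K\sqrt T)$. In the related model of Wan et al. (2024), where an exogenous input is unobserved, such linear dependence on the dimension is unavoidable. For adaptive Gaussian testing with general observed rewards, we know of no earlier $\sqrt T$ bound polynomial in $d$.

We use the following existing ideas:

- Optimal design (Kiefer and Wolfowitz 1960), and phased elimination under misspecification (Lattimore et al. 2020).
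- Separate robust estimation of each linear functional (Camilleri et al. 2021).
- A union bound over actions for each context, as in linear contextual bandits (Zanette et al. 2021).
- Linearization at a pilot estimate, as in Le Cam's one-step method (van der Vaart 1998).
- Confidence levels tuned to remove logarithms (Audibert and Bubeck 2009; see also arXiv:2612.23457).

Our lower bound uses Assouad's method and embeds a linear bandit on a hypercube, in the spirit of Dani et al. (2008).

### 1.4. Main Results and Our Contributions

Throughout, $d\ge4$ and $\mathcal M$ is one of two classes.

- **Discrete:** all laws on $\mathbb R^d$ with at most $K$ atoms, where $d\le K\le2^d$. Put $D=K$.
- **Gaussian:** all laws $\mathcal N(m,\Sigma)$ with $\Sigma\succ0$. Put $D=d^2$.

Let $\mathfrak R_T(\eta)$ be the minimax expected regret over $\mathcal M$ for the worst $\eta$-hidden reward.

**Theorem 1.** *For all $T\ge1$ and $\eta\in[0,1]$, up to universal constant factors,*
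$$\mathfrak R_T(\eta)\asymp\min\Big\{T,\ \ D^{1/3}T^{2/3},\ \ \sqrt{dDT}+D^{1/3}(\eta T)^{2/3}\Big\}.$$

Our contributions are as follows.

1. **Square-root regret for every observed reward.** The bound $O(\sqrt{dDT})$ holds against the best adaptive policy. It has no logarithm, burn-in term or condition number, and the support need not be known.

2. **The price of missing outcomes.** If complete records were shown for free after each subject, the minimax regret would be of order $\min\{T,\sqrt{DT}\}$. Under correlation, missing outcomes thus cost a factor $\sqrt d$ at long horizons.

3. **The range in which ETC is optimal.** For $D\le T\le d^3D$, observed rewards are as hard as hidden ones in the worst case. Observing the reward helps only at longer horizons.

4. **Maximum entropy sampling.** Theorem 4 saves a factor $d$ over the earlier bound and makes the dependence on the condition number logarithmic.

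## 2. The General Online Testing Problem

### 2.1. MDP Formulation

A state is a pair $(S,x_S)$. A policy $\pi$ is a Borel rule that maps each state to an unperformed test or to a decision. On subject $x$, it ends with a set $S_\pi(x)$ and earns $r_\pi(x)$. The agent may randomize over policies.

We write $c,C$ for positive universal constants, $V^+$ for a pseudoinverse, and $\|u\|_{V^+}^2=u^\top V^+u$.

### 2.2. Clairvoyant Policy

Let $v(\pi)=\mathbb E_P\,r_\pi$ and $v^*=\sup_\pi v(\pi)$. The *gap* of $\pi$ is $v^*-v(\pi)$, and the regret $R_T$ is the sum of the gaps of the policies played. Thus
$$\mathfrak R_T(\eta)=\sup_{\mathcal Y,\ r\ \eta\text{-hidden}}\ \inf_{\text{agent}}\ \sup_{P\in\mathcal M}\mathbb E R_T .$$

Let $\Pi_{\rm grid}$ consist of the policies whose rule, for each $S$, is constant on the cells of a finite rational grid. This set is countable. Each of the $2^d$ rules of any policy agrees with a grid rule outside a set of arbitrarily small $P$-probability. Hence $v^*=\sup_{\Pi_{\rm grid}}v$ for every $P$ and $r$. Our algorithms use $\Pi_{\rm grid}$, which keeps their choices measurable.

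### 2.3. Missing Data Under an Adaptive Policy

If $S_\pi(x)=S$ and $x'_S=x_S$, then $\pi$ runs identically on $x$ and $x'$. This is the Missing-At-Random property (Rubin 1976). For a law $Q$ and a $Q$-integrable $\phi$, put
$$\phi_S=\mathbb E_Q[\phi\mid x_S],\qquad \phi_\pi(x)=\phi_{S_\pi(x)}(x).$$
Then
$$\phi_\pi=\mathbb E_Q[\phi\mid\text{terminal state of }\pi].\tag{1}$$
For a fixed subject $x$, the value $\phi_\pi(x)$ therefore takes at most $2^d$ values as $\pi$ ranges over all policies. This is the source of the factor $\sqrt d$ in our upper bound.

### 2.4. Mini-Max Lower Bound

**Theorem 2.** *We have*
$$\mathfrak R_T(0)\ge c\min\{T,\ D^{1/3}T^{2/3},\ \sqrt{dDT}\},\qquad \mathfrak R_T(\eta)\ge c\min\{\eta T,\ D^{1/3}(\eta T)^{2/3}\}.$$

The hard instances have $h=\lfloor d/4\rfloor$ pairs of tests $x_{j,+},x_{j,-}$. They depend on $M\asymp D$ unknown signs $\xi$ and a small number $\tau$. A profitable policy performs one test from each pair. Certain terminal states are *approved*. All others are *wasteful* and pay $0$.

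**Discrete instance.** Let $m=\lfloor K/(4h)\rfloor$ and $M=mh$. Under a reference law $P_0$, the variables $z\in[m]$, $J\in[h]$ and $b,u\in\{\pm1\}$ are independent and uniform. The tests are $z$, $u$ and
$$x_{j,\pm}=\mathbb 1\{J=j,\ b=\pm1\}.$$
Any remaining tests are constant. The law $P_\xi$ has density $1+\tau\,u\,b\,\xi_{z,J}$ with respect to $P_0$, so it has $4M\le K$ atoms.

An approved state consists of $z$, exactly one test from each pair, and $u$ if and only if those $h$ tests all return $0$. It pays $\frac12+\frac14\operatorname{sign}u$ if $u$ is tested, and $\frac12$ otherwise.

**Gaussian instance.** Let $M=h^2$ and view $\xi$ as an $h\times h$ matrix. Under $P_0$, the vectors $z,g\sim\mathcal N(0,I_h)$ and $w\sim\mathcal N(0,\Gamma)$ are independent, where
$$\Gamma=hI-(h-1)\mathbf 1\mathbf 1^\top/h .$$
The tests are $z_1,\dots,z_h$ and $x_{j,\pm}=w_j\pm g_j$. Any remaining tests are independent standard normals. Under $P_\xi$, the conditional mean of $g$ is changed to $(\tau/h)\,\xi z$.

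An approved state consists of $z$ and exactly one test $x_{j,a_j}$ from each pair. It pays $\frac12+\frac14\operatorname{sign}\sum_jx_{j,a_j}$.

Both rewards are observed. In both instances, an approved state reveals little beyond one sum over the pairs. It carries only an $O(1/h)$ fraction of the information in a complete record. The agent must either learn $h$ times more slowly or pay for wasteful states. Appendix A.1 gives the proof.

### 2.5. Methodology: Linearize-Then-Eliminate

Suppose first that the reward is observed. The algorithm starts with a pilot of fully tested subjects and builds a *working model* $(\mathcal X_0,Q,\phi)$. This consists of a set $\mathcal X_0$, a law $Q$ on it, and a vector $\phi$ of at most $D$ functions in $L^2(Q)$.

- **Discrete:** $\mathcal X_0$ is the set of records seen in the pilot. The law $Q$ is the equal mixture of the empirical law and the uniform law on $\mathcal X_0$. The vector $\phi$ lists the indicators of the points of $\mathcal X_0$. We set $\phi_S=0$ at states of $Q$-probability zero.
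- **Gaussian:** $\mathcal X_0=\mathbb R^d$, and $Q$ is the Gaussian with the sample mean and covariance. The vector $\phi$ lists the $\binom{d+2}2\le d^2$ monomials of degree at most two.

The information matrix of a policy is $F_\pi=\mathbb E_Q[\phi_\pi\phi_\pi^\top]$. A *design* for a set $\Pi$ is a finitely supported law $\mu$ on $\Pi$ such that $V=\sum_\pi\mu(\pi)F_\pi$ satisfies
$$\operatorname{range}F_\pi\subseteq\operatorname{range}V,\qquad \operatorname{tr}(V^+F_\pi)\le2D\qquad\text{for all }\pi\in\Pi.\tag{2}$$

**Algorithm 1 (Linearize-Then-Eliminate).** Put $\kappa=\sqrt{dD}$, $\beta=\kappa/\sqrt T$, $N=\lceil\kappa\sqrt T\rceil$ and $k=2d+7$.

Fully test $N$ subjects, build the working model, and set $\Pi_1=\Pi_{\rm grid}$. Then run phases $j=1,2,\dots$ of length $n_j=k2^{j-1}$ until the horizon ends.

1. Choose a design $\mu$ for $\Pi_j$, with matrix $V$.
2. For each subject, draw $\pi\sim\mu$ and $\chi\sim\text{Bernoulli}(\beta)$. If $\chi=0$, play $\pi$. If $\chi=1$, *audit* the subject by performing all tests. Record
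$$\psi=\Big(1-\frac\chi\beta\,\mathbb 1\{x\notin\mathcal X_0\}\Big)\phi_\pi(x).$$
3. Split the phase into $k$ equal blocks. Let $\hat\theta_l$ be $V^+$ times the mean of $\psi$ in block $l$. Put
$$\hat L_S(x)=\operatorname*{median}_{l\le k}\ \hat\theta_l^\top\phi_S(x),\qquad \hat v_j(\pi)=\mathbb E_Q\big[r_\pi(x)\,\hat L_{S_\pi(x)}(x)\big].$$
4. With $\delta_j=\kappa T^{1/4}n_j^{-3/4}$, keep
$$\Pi_{j+1}=\big\{\pi\in\Pi_j:\ \hat v_j(\pi)\ge\sup\nolimits_{\Pi_j}\hat v_j-3\delta_j\big\}.$$

**Theorem 3.** *There is a universal $C_1\ge1$ such that the following hold for every $P\in\mathcal M$.*

1. *For every reward, ETC has expected regret $O(D^{1/3}T^{2/3})$.*
2. *For observed rewards and $T\ge C_1d^3D$, Algorithm 1 has expected regret $O(\sqrt{dDT})$.*
3. *For $\eta$-hidden rewards and every $T$, one algorithm, given $\eta$, has expected regret $O(\sqrt{dDT}+D^{1/3}(\eta T)^{2/3})$.*

Part 2 is the main assertion. A confidence set for all $D$ parameters would lead to regret $D\sqrt T$, and there are far too many policies for a union bound. Instead we fix a hypothetical subject $x$, take a union bound over its $2^d$ missingness patterns, and integrate over $x$. This controls every surviving policy at once.

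The working model is imperfect in both cases. In the discrete case the pilot can miss atoms, and the audits remove the resulting bias. In the Gaussian case the density of $P$ is linear in $\phi$ up to an error of order $D/N$. Misspecification amplifies this error by $\sqrt D$, which costs $TD^{3/2}/N\asymp d^{3/2}\sqrt T$, exactly the target rate. Appendix A.2 gives the proof.

## 3. Online Cost-sensitive Maximum Entropy Sampling Problem

### 3.1. Problem Formulation

In this problem of Chen and Al Kontar (2025), $x\sim\mathcal N(0,\Sigma)$. The agent selects a set $S$ and sees $x_S$. Taking the price of information as the unit, the value of $S$ is
$$v(S)=\tfrac12\log\det(2\pi e\,\Sigma_{S,S})-\sum_{i\in S}c_i .$$
Let $B=\max_Sv(S)-\min_Sv(S)$. If $c_i\in[0,1]$ and the eigenvalues of $\Sigma$ lie in $[1/\sigma,\sigma]$, then $B=O(d\log(2\sigma))$.

### 3.2. Theory and Proof Sketch

**Theorem 4.** *An algorithm that knows neither $B$ nor $\sigma$ has expected regret*
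$$O\big(d^2\sqrt T+B(\sqrt T+d^2)\big).$$

Near a pilot estimate, the entropy of $S$ is linear in $\Sigma_{S,S}$ up to a second-order error. Playing $S$ gives an unbiased observation of that linear part. The design, median and elimination steps of Algorithm 1 therefore apply. Appendix A.4 gives the proof.

## 4. Conclusion

Missing outcomes and missing rewards have separate costs. At long horizons, the first multiplies the full-feedback regret by $\sqrt d$, and the second adds $D^{1/3}(\eta T)^{2/3}$.

The results have some limits. They concern regret, and we do not claim computational efficiency. The upper bounds require that full testing be permitted, although it may earn nothing. The lower bound is a worst case over rewards, which may depend on $S$ non-additively, so particular problems can be easier. We have not shown that Theorem 4 is tight.

## Appendix A. Proofs of Theorems

### A.1. Proof of Theorem 2

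Let $\mathcal W_\pi$ be the event that $\pi$ ends in a wasteful state. Let $P_\xi^\pi$ be the law of its terminal state, and let $\xi^i$ be $\xi$ with sign $i$ flipped.

**Lemma 1.** *Let $\gamma\in(0,1]$, $\omega\in[0,1]$ and*
$$\tau=\tfrac1{100}\min\big\{1,\ (M/(\gamma T))^{1/3},\ (M/(\omega T))^{1/2}\big\}.$$
*Suppose that each policy earns $0$ on $\mathcal W_\pi$ and $\frac12+\frac\gamma4G_\pi$ elsewhere, for some $G_\pi:\mathbb R^d\to[-1,1]$. Suppose also that for every $\xi\in\{\pm1\}^M$:*

- *(a) $\|dP_\xi/dP_0-1-\tau M^{-1/2}\langle\xi,s\rangle\|_{L^1(P_0)}\le\tau^2$, for a fixed orthonormal system $s_1,\dots,s_M$ in $L^2(P_0)$;*
- *(b) $\mathbb E_0G_\pi=0$ for every $\pi$;*
- *(c) some $\pi$ has $P_\xi(\mathcal W_\pi)=0$ and $\mathbb E_\xi G_\pi\ge\tau/3$;*
- *(d) $\sum_i\mathrm{KL}(P_\xi^\pi\|P_{\xi^i}^\pi)\le16\tau^2\big(\omega+P_\xi(\mathcal W_\pi)\big)$ for every $\pi$.*

*Then every agent has $\mathbb ER_T\ge\gamma\tau T/32$ for some $\xi$.*

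*Proof.* The reward is at most $\frac12+\frac\gamma4G_\pi-\frac14\mathbb 1_{\mathcal W_\pi}$. The vector $\alpha_\pi=\mathbb E_0[G_\pi s]$ has norm at most $1$ by Bessel's inequality. By (a)–(c), the gap of $\pi$ under $P_\xi$ is at least
$$\tfrac14P_\xi(\mathcal W_\pi)+\tfrac{\gamma\tau}4\Big(\tfrac14-M^{-1/2}\langle\xi,\alpha_\pi\rangle\Big).$$

Draw $\xi$ uniformly, and let $W$ be the expected number of wasteful rounds. Let $\bar\xi$ be the posterior mean of $\xi$ given the history before round $t$, including the agent's randomness. If $p_\pm$ are the densities of that history given $\xi_i=\pm1$, then
$$\mathbb E\bar\xi_i^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2 .$$
The squared Hellinger distance on the right is jointly convex and is bounded by KL divergence. The chain rule and (d) therefore give $\mathbb E\|\bar\xi\|^2\le16\tau^2(\omega T+W)$.

Also $\|\bar\xi\|^2\le M$ and $\mathbb E\langle\xi,\alpha_{\pi_t}\rangle\le\mathbb E\|\bar\xi\|$. Summing over rounds,
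$$4\,\mathbb ER_T\ge W+\gamma\tau T\Big(\tfrac14-\min\Big\{1,\ 4\tau\sqrt{(\omega T+W)/M}\Big\}\Big).$$
If $W\ge\gamma\tau T$, the right side is at least $\gamma\tau T/4$. Otherwise the choice of $\tau$ gives $\tau^2(\omega T+W)\le2^{-10}M$, and the right side is at least $\gamma\tau T/8$. ∎

**The discrete instance.** Take $\gamma=1$, $\omega=1/h$ and $G_\pi=u\,\mathbb 1\{\pi\text{ tests }u\}$.

Condition (a) holds with no error for $s_i=\sqrt M\,u\,b\,\mathbb 1\{(z,J)=i\}$. Condition (b) holds because whether $u$ is tested does not depend on $u$.

For (c), test $z$ and then $x_{j,-\xi_{z,j}}$ for every $j$. These tests all vanish exactly when $b=\xi_{z,J}$, and in that case test $u$. This gives $\mathbb E_\xi G_\pi=\tau/2$.

For (d), consider a terminal state $o$. By (1), the densities of $P^\pi_\xi$ and $P^\pi_{\xi^i}$ with respect to $P_0^\pi$ agree at $o$ if $u$ is untested. Otherwise they differ by at most $2\tau q_i(o)$, where $q_i(o)=P_0((z,J)=i\mid o)$. Both densities are at least $1/2$. The sum $\sum_iq_i(o)^2$ is always at most $1$, and it equals $1/h$ at approved states that contain $u$. Bounding KL divergence by $\chi^2$ divergence gives
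$$\sum_i\mathrm{KL}(P_\xi^\pi\|P_{\xi^i}^\pi)\le8\tau^2\big(1/h+P_0(\mathcal W_\pi)\big)\le16\tau^2\big(1/h+P_\xi(\mathcal W_\pi)\big).$$

**The Gaussian instance.** Again take $\gamma=1$ and $\omega=1/h$. Let $a_j$ be the sign of the first test that $\pi$ performs in pair $j$, with $a_j=1$ if there is none. Put $G_\pi=\operatorname{sign}\sum_jx_{j,a_j}$. Write $\nu=\mathbb E|\mathcal N(0,1)|$, so that $\nu^2>0.63$ and $\mathbb E\|\xi z\|_1=\nu h^{3/2}$.

For (a), take $s_{jl}=g_jz_l$. Shifting a standard normal density by a vector of length $\lambda$ leaves a first-order Taylor remainder of $L^1$ norm at most $\lambda^2/2$. Here $\lambda=(\tau/h)\|\xi z\|$, and $\mathbb E\lambda^2=\tau^2$.

For (b), condition on everything except $g$. Each $a_j$ is chosen before anything involving $g_j$ is seen. List the variables $a_jg_j$ in the order in which the pairs are opened, with unopened pairs last. Under $P_0$ they are independent standard normals. Hence $\sum_jx_{j,a_j}=\sum_jw_j+\sum_ja_jg_j$ is a centered normal.

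For (c), test $z$ and choose $a=\operatorname{sign}(\xi z)$. Under $P_0$ and given $z$, the sum $\sum_jx_{j,a_j}$ has variance $2h$ and covariance $a_j$ with $g_j$. Thus $\mathbb E_0[G_\pi g_j\mid z]=a_j\nu/\sqrt{2h}$. By (a),
$$\mathbb E_\xi G_\pi\ge\frac\tau h\cdot\frac{\nu\,\mathbb E\|\xi z\|_1}{\sqrt{2h}}-\tau^2=\frac{\nu^2\tau}{\sqrt2}-\tau^2\ge\frac\tau3 .$$

For (d), append $z$ to the terminal state, which can only increase the divergence, and condition on $z$. Let $\mathrm{kl}_i(S)$ be the divergence between the conditional laws of $x_S$ under $\xi$ and $\xi^i$. These Gaussian laws share a covariance. The divergence contributed by one further test $e$ therefore does not depend on the values already revealed, and it equals $\mathrm{kl}_i(S\cup\{e\})-\mathrm{kl}_i(S)$. The chain rule telescopes to
$$\mathrm{KL}(P_\xi^\pi\|P_{\xi^i}^\pi)\le\mathbb E_\xi\,\mathrm{kl}_i(S_\pi).$$

For $i=(j,l)$, the flip moves the mean of $g_j$ by $2\tau|z_l|/h$. Hence $\mathrm{kl}_i(S)\le2\tau^2z_l^2/h^2$ for every $S$. For an approved $S$ the covariance is $\Gamma+I$, so this bound is multiplied by $((\Gamma+I)^{-1})_{jj}\le2/h$.

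The inequality $\|z\|^2\le2h+(\|z\|^2-h)^2/(4h)$ gives $\mathbb E_\xi[\|z\|^2\mathbb 1_{\mathcal W_\pi}]\le2hP_\xi(\mathcal W_\pi)+\frac12$. Therefore
$$\sum_i\mathrm{KL}(P_\xi^\pi\|P_{\xi^i}^\pi)\le\frac{\tau^2}{h^2}\,\mathbb E_\xi\big[\|z\|^2(4+2h\mathbb 1_{\mathcal W_\pi})\big]\le\tau^2\big(5/h+4P_\xi(\mathcal W_\pi)\big).$$

Since $h\asymp d$ and $M\asymp D$, Lemma 1 proves the first bound of Theorem 2 for both classes.

**Hidden rewards.** Keep the same laws, and take $\gamma=\eta>0$ and $\omega=0$. Approve only the empty state. At that state, a decision $y\in\{\pm1\}^M$ pays $\frac12+\frac\eta4G$, where $G=\operatorname{sign}\langle y,s(x)\rangle$. In the discrete case, $s$ is extended by zero off the support. This reward is $\eta$-hidden. Put $G_\pi=0$ for policies that perform a test.

Condition (b) holds by symmetry in $u$ or $g$. For (c), choose $y=\xi$ and use (a). The quantity $M^{-1/2}\mathbb E_0|\langle\xi,s\rangle|$ equals $1$ in the discrete case. In the Gaussian case it equals $\nu\,\mathbb E\|\xi z\|_2/h\ge\nu^2$.

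For (d), a policy either sees nothing or is surely wasteful. The computations above bound the sum of divergences for a complete record by $8\tau^2$. Lemma 1 now gives the second bound. ∎

### A.2. Proof of Theorem 3

We begin with three general lemmas. The first is the Kiefer–Wolfowitz argument.

**Lemma 2.** *Every nonempty bounded family of positive semidefinite matrices of order at most $D$ has a design satisfying (2), with rational weights.*

*Proof.* Restrict to the sum of the ranges, and let $V_*$ maximize $\log\det$ over the closed convex hull of the family. Differentiating toward $F_\pi$ gives $\operatorname{tr}(V_*^{-1}F_\pi)\le D$. Some finite rational mixture satisfies $V\succeq V_*/2$. ∎

The lemma applies in Algorithm 1 because $F_\pi\preceq\mathbb E_Q[\phi\phi^\top]$ by (1).

**Lemma 3.** *For each of at most $2^d$ indices $S$, let $X_{S,1},\dots,X_{S,k}$ be independent with second moments at most $\lambda^2$. Then $Z=\max_S|\operatorname{median}_lX_{S,l}|$ satisfies $\mathbb EZ^4\le(5\lambda)^4$.*

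*Proof.* A median exceeds $u\lambda$ in absolute value only if at least $k/2$ of its inputs do. For $u\ge4$, Markov's inequality and a union bound give $\mathbb P(Z>u\lambda)\le2^d2^ku^{-k}\le(4/u)^k$. Integrating, $\mathbb EZ^4\le(4\lambda)^4k/(k-4)\le(5\lambda)^4$. ∎

**Lemma 4.** *Run the phases and the elimination rule of Algorithm 1 for at most $T$ rounds, with any $\kappa>0$, value function $v$ and estimates $\hat v_j$. Measure gaps from $\sup_{\Pi_1}v$, and suppose all gaps in $\Pi_1$ are at most $\kappa/\sqrt k$. Suppose $e_j=\sup_{\Pi_j}|\hat v_j-v|$ satisfies $\mathbb Ee_j^4\le H\kappa^4/n_j^2$ in every completed phase. Then the gaps of the policies drawn have expected sum at most $C(1+H)\kappa\sqrt T$.*

*Proof.* The case $T<k$ is immediate. Otherwise put $n_0=k/2$, so that $\delta_0\ge\kappa/\sqrt k$. Fix $\pi^\circ\in\Pi_1$ with gap at most $\kappa/\sqrt T$. This is at most $\delta_j$ for every completed phase.

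If $\pi^\circ\in\Pi_j$ and $e_j\le\delta_j$, then $\pi^\circ$ survives, and every survivor has gap at most $6\delta_j$. The sets $\Pi_j$ are nested. So if $j$ is the first phase with $e_j>\delta_j$, all later gaps are at most $6\delta_{j-1}$. The sum of the gaps is therefore at most
$$\sum_j6n_j\delta_{j-1}+\sum_{j\text{ completed}}6T\delta_{j-1}\mathbb 1\{e_j>\delta_j\}.$$
Markov's inequality gives $\mathbb P(e_j>\delta_j)\le Hn_j/T$. Every phase that starts has $n_j\le2T$, so
$$\sum_jn_j\delta_{j-1}\le2\kappa T^{1/4}\sum_jn_j^{1/4}\le C\kappa\sqrt T.\qquad∎$$

We say that a working model **fits** $P$ with errors $(A,\rho,\zeta)$ if the following hold.

- **(F1)** The restriction of $P$ to $\mathcal X_0$ has a density $L\le A$ with respect to $Q$, and $\|L-\theta^\top\phi\|_{L^2(Q)}\le\rho$ for some $\theta$.
- **(F2)** We have $P(\mathcal X_0^c)\le\zeta$, and $\mathbb E_P[\mathbb 1_{\mathcal X_0^c}\phi_\pi\phi_\pi^\top]\preceq\zeta F_\pi$ for all $\pi$.

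**Lemma 5.** *Suppose the reward is observed, and fix a working model that fits $P$ with errors $(A,\rho,\zeta)$. The expected regret of Algorithm 1 after the pilot is at most*
$$C\sqrt{dDT}\,\Big(1+A^2+(\zeta/\beta)^4+(\rho^2T/d)^2\Big).$$

*Proof.* Condition on the history before phase $j$. By (1), $\mathbb E_Q[\phi_\pi\phi^\top]=F_\pi$. The audit factor has mean zero outside $\mathcal X_0$, and its second moment there is at most $1/\beta$. Hence
$$\mathbb E\psi=V\theta+\mathbb E_{\pi\sim\mu}\mathbb E_Q\big[(L-\theta^\top\phi)\phi_\pi\big],\qquad \mathbb E\,\psi\psi^\top\preceq(A+\zeta/\beta)V .$$
For $u\in\operatorname{range}V$, Cauchy–Schwarz bounds the bias of $u^\top\hat\theta_l$ by $\rho\|u\|_{V^+}$. Thus
$$\mathbb E\big(u^\top(\hat\theta_l-\theta)\big)^2\le\lambda^2\|u\|_{V^+}^2,\qquad \lambda^2=(A+\zeta/\beta)\,k/n_j+\rho^2 .$$

For each $x$, define
$$Z(x)=\max_S\frac{|\hat L_S(x)-\theta^\top\phi_S(x)|}{\|\phi_S(x)\|_{V^+}}.$$
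The maximum is over sets $S$ with $0\ne\phi_S(x)\in\operatorname{range}V$, and it is $0$ if there are none. Lemma 3 gives $\mathbb EZ(x)^4\le(5\lambda)^4$ for each fixed $x$. By Jensen's inequality and Fubini's theorem,
$$\mathbb E\|Z\|_{L^2(Q)}^4\le(5\lambda)^4 .$$

Now take any $\pi\in\Pi_j$. Since $r_\pi$ is a function of the terminal state, (1) gives $\mathbb E_Q[r_\pi\theta^\top\phi_\pi]=\mathbb E_Q[r_\pi\theta^\top\phi]$. By (F1) and (F2), this number is within $\rho+\zeta$ of $v(\pi)$. Also $\phi_\pi(x)\in\operatorname{range}F_\pi\subseteq\operatorname{range}V$ for $Q$-almost every $x$. Therefore
$$|\hat v_j(\pi)-v(\pi)|\le\rho+\zeta+\mathbb E_Q\big[Z\,\|\phi_\pi\|_{V^+}\big]\le\rho+\zeta+\sqrt{2D}\,\|Z\|_{L^2(Q)},$$
where the last step uses $\mathbb E_Q\|\phi_\pi\|_{V^+}^2=\operatorname{tr}(V^+F_\pi)\le2D$.

The right side does not depend on $\pi$. Since $k\le4d$ and $n_j\le T$, the moment condition of Lemma 4 holds with
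$$H=C\big(1+A^2+(\zeta/\beta)^4+(\rho^2T/d)^2\big).$$
Its gap condition holds because $\kappa/\sqrt k\ge1$. Audits add at most $\beta T=\sqrt{dDT}$ to the expected regret. ∎

**Proof of part 2, discrete case.** The pilot costs at most $N$, and (F1) holds with $\rho=0$. By Lemma 5, it suffices to bound $\mathbb EA^2$ and $\mathbb E(\zeta/\beta)^4$ over the pilot. Note that $N\ge d^2K$.

Let $\hat P$ be the empirical law, and take $A=\max_{x\in\mathcal X_0}P(x)/Q(x)$. If $A>u\ge4$, some atom has $P(x)>u/(2K)$ and $\hat P(x)<P(x)/2$. Chernoff's bound gives
$$\mathbb P(A>u)\le Ke^{-Nu/(16K)}\le(2e^{-u/4})^d,$$
so $\mathbb EA^2\le C$.

A *cell* is a set $\mathcal C=\{x':x'_S=x_S\}$, where $x$ is an atom of $P$ and $S\subseteq[d]$. There are at most $K2^d\le4^d$ cells, and $\mathbb R^d$ is one of them. Put
$$\zeta=\max_{\mathcal C:\ Q(\mathcal C)>0}\frac{P(\mathcal C\setminus\mathcal X_0)}{Q(\mathcal C)} .$$
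The terminal states of a policy divide the atoms among disjoint cells. The vector $\phi_\pi$ is constant on each of these cells and is zero on those with $Q(\mathcal C)=0$. Hence (F2) holds.

Fix a cell $\mathcal C$. Let $I_t$ indicate that pilot record $t$ is a previously unseen point of $\mathcal C$, and let $p_t$ be its conditional probability given the past. Then $\sum_tI_t=|\mathcal C\cap\mathcal X_0|$, and $p_t\ge P(\mathcal C\setminus\mathcal X_0)$ for all $t$.

Since $\mathbb E[e^{-I_t}\mid\text{past}]\le e^{-p_t/2}$, the process $\exp\sum_t(p_t/2-I_t)$ is a supermartingale. With probability at least $1-e^{-u}$, all cells therefore satisfy
$$\tfrac N2P(\mathcal C\setminus\mathcal X_0)\le|\mathcal C\cap\mathcal X_0|+2d+u .$$
If $Q(\mathcal C)>0$, then $1\le|\mathcal C\cap\mathcal X_0|\le2KQ(\mathcal C)$. On this event, $\zeta\le4K(1+2d+u)/N$. Since $dK/N\le\beta$, we get $\mathbb E(\zeta/\beta)^4\le C$. ∎

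**Proof of part 2, Gaussian case.** Use affine coordinates in which $Q=\mathcal N(0,I)$. Write $P=\mathcal N(m,I+\Delta)$ and $\varepsilon^2=\|m\|^2+\|\Delta\|_F^2$. We use two standard facts.

First, take $N$ standard normal vectors and $t\ge0$ with $d+t\le N$. With probability at least $1-3e^{-t}$, their sample mean and covariance are within $C\sqrt{(d+t)/N}$ of $0$ and $I$, in Euclidean and operator norm (Vershynin 2018, Theorem 4.6.1, with Gaussian concentration for the mean). By affine invariance,
$$\mathbb P\big(\varepsilon^2>Cd(d+t)/N\big)\le3e^{-t}\qquad\text{whenever }d+t\le cN.\tag{3}$$

Second, Gaussian hypercontractivity gives $\|\ell\|_q\le(q-1)\|\ell\|_2$ for polynomials $\ell$ of degree at most two and $q\ge2$ (Janson 1997, Theorem 5.10). Norms here and below are taken under $Q$.

Suppose $\varepsilon$ is below a small constant. With $\Omega=(I+\Delta)^{-1}$, the density $L=dP/dQ$ equals $e^\ell$, where
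$$\ell(u)=\tfrac12u^\top(I-\Omega)u+m^\top\Omega u-\tfrac12m^\top\Omega m+\tfrac12\log\det\Omega .$$
The variance of $\ell$ is $\frac12\|I-\Omega\|_F^2+\|\Omega m\|^2$. Its mean is $\frac12\big(\operatorname{tr}(I-\Omega)+\log\det\Omega-m^\top\Omega m\big)$. Both are $O(\varepsilon^2)$, so $\|\ell\|_2\le C\varepsilon$.

Hypercontractivity gives $\|\ell^i/i!\|_{10}\le(10e\|\ell\|_2)^i$. Summing the exponential series,
$$\|L-1\|_{10}\le C\varepsilon,\qquad\|L-1-\ell\|_{10}\le C\varepsilon^2 .\tag{4}$$
The function $1+\ell$ lies in the span of $\phi$.

Since $L$ is unbounded, we compare $P$ with $P'=P(\,\cdot\mid L\le2)$. By (4),
$$q:=P(L>2)\le2\|L-1\|_{10}^{10}\le C\varepsilon^{10}.$$
The density $L'$ of $P'$ is at most $4$, and
$$\|L'-L\|_2\le2\|L-1\|_4^2+4q\le C\varepsilon^2.$$
Thus the working model fits $P'$ with errors $(4,C\varepsilon^2,0)$.

Replacing $P$ by $P'$ after the pilot changes the law of the subjects by at most $Tq$ in total variation. It changes each gap by at most $2q$. The expected regret therefore changes by at most $3T^2q$.

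Let $\mathcal E$ be the event that $\varepsilon^2$ obeys the bound in (3) with $t=\log T$. Its complement contributes at most $3$ to the expected regret. Since $N\ge d^{3/2}\sqrt T$ and $d^5\le T$, on $\mathcal E$ we have $\varepsilon^2\le CT^{-2/5}$. So $\varepsilon$ is small when $C_1$ is large, and $T^2q\le C$. Finally, integrating (3) gives
$$\mathbb E[\varepsilon^8\mathbb 1_{\mathcal E}]\le C(d^2/N)^4\le C(d/T)^2 .$$
Lemma 5 and the pilot cost $N$ give the bound. ∎

**Proof of parts 1 and 3.** From $n$ complete records one can form a law $\hat P$ with
$$\mathbb E\|P-\hat P\|_1\le C\sqrt{D/n}.\tag{5}$$
In the discrete case, use the empirical law and Cauchy–Schwarz. In the Gaussian case, (5) follows from (3) and (4) when $n\ge Cd^2$, and it is trivial otherwise.

The value of every policy differs under $P$ and $\hat P$ by at most $\|P-\hat P\|_1$. Exploring for $n=\lceil D^{1/3}T^{2/3}\rceil$ rounds and then playing a $(1/T)$-optimal policy for $\hat P$ proves part 1.

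When $T<C_1d^3D$, this bound is $O(\sqrt{dDT})$. Together with part 2, observed rewards thus admit regret $O(\sqrt{dDT})$ at every horizon.

For $\eta>0$, first form $\hat P$ from $n=\lceil D^{1/3}(\eta T)^{2/3}\rceil$ complete records. Define $\tilde r(x,S,y)$ by keeping $x_S$ fixed and averaging $r$ over the other coordinates, under any version of $\hat P(\,\cdot\mid x_S)$. Then $\tilde r$ is an observed reward in $[0,1]$, and $|r-\tilde r|\le\eta$.

By the property in Section 2.3, $\mathbb E_{\hat P}[r_\pi-\tilde r_\pi]=0$ for every $\pi$. Hence $|\mathbb E_P[r_\pi-\tilde r_\pi]|\le\eta\|P-\hat P\|_1$. Running the observed-reward algorithm for $\tilde r$ on the remaining subjects gives expected regret at most
$$n+C\sqrt{dDT}+C\eta T\sqrt{D/n}.$$
This proves part 3. ∎

### A.3. Proof of Theorem 1

The upper bound follows from Theorem 3 and $R_T\le T$.

For the lower bound, note that $\mathfrak R_T(\eta)\ge\mathfrak R_T(0)$. If $\eta T\ge D$, the second bound in Theorem 2 equals $cD^{1/3}(\eta T)^{2/3}$, and we average the two bounds. If $\eta T<D$, then $D^{1/3}(\eta T)^{2/3}\le\sqrt{DT}$, and the first bound suffices. ∎

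The full-feedback rate quoted in Section 1.4 follows in the same way. Applying (5) in every round gives the upper bound. Condition (d) holds for complete records with $\omega=1$, which gives the lower bound.

### A.4. Proof of Theorem 4

Fully test $N=\lceil\sqrt T+C_2d^2\rceil$ subjects, where $C_2$ is a large constant. This costs at most $BN$. Let $\hat\Sigma$ be their second-moment matrix, and write $u=\hat\Sigma^{-1/2}x\sim\mathcal N(0,I+\Delta)$.

Let $\mathcal E=\{\|\Delta\|_F\le\frac12\}$. The bound (3) holds here with $\varepsilon=\|\Delta\|_F$. Since $N/d\ge T^{1/4}$, it gives
$$\mathbb P(\mathcal E^c)\le3e^{-cN/d}\le C/T,\qquad\mathbb E\big[\|\Delta\|_F^2\mathbb 1_{\mathcal E}\big]\le Cd^2/N .$$
Condition on a pilot in $\mathcal E$.

Let $U_S$ be the orthogonal projection onto the span of the rows of $\hat\Sigma^{1/2}$ indexed by $S$. Seeing $x_S$ is equivalent to seeing $U_Su$. If $v_0$ denotes the value computed from $\hat\Sigma$, then
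$$v(S)=v_0(S)+\tfrac12\log\det(I+U_S\Delta U_S).$$
We have $|\log(1+\lambda)-\lambda|\le\lambda^2$ for $|\lambda|\le\frac12$. So $v$ is within $\frac12\|\Delta\|_F^2$ of
$$\tilde v(S)=v_0(S)+\tfrac12\langle U_S,\Delta\rangle .$$

Also $|\tilde v-v_0|\le\sqrt d/4$. The set $\Pi_1=\{S:v_0(S)\ge\max v_0-\sqrt d/2\}$ therefore contains the maximizer of $\tilde v$, and all its $\tilde v$-gaps are at most $\sqrt d$.

Run the phases of Algorithm 1 from $\Pi_1$, with $\kappa=d^2$ and no audits. Work in the space of symmetric matrices, with $F_S(X)=U_SXU_S$. Use
$$\psi=F_S(uu^\top-I),\qquad\hat v_j(S)=v_0(S)+\tfrac12\operatorname*{median}_l\,\langle\hat\theta_l,U_S\rangle .$$
Then $\mathbb E\psi=V\Delta$. For symmetric $Y$, the variable $\langle Y,uu^\top-I\rangle$ has variance at most $\frac92\|Y\|_F^2$ and squared mean at most $\frac14\|Y\|_F^2$. Hence $\mathbb E\langle X,\psi\rangle^2\le5\langle X,VX\rangle$.

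The operator $F_S$ is an orthogonal projection whose range contains $U_S$, and $\|U_S\|_F^2\le d$. By (2), for $S\in\Pi_j$,
$$\|U_S\|_{V^+}^2\le d\operatorname{tr}(V^+F_S)\le2d^3 .$$
Lemma 3, with $\lambda^2=10d^3k/n_j$, gives $\mathbb E\sup_{\Pi_j}|\hat v_j-\tilde v|^4\le C\kappa^4/n_j^2$. Since $\kappa/\sqrt k\ge\sqrt d$, Lemma 4 bounds the regret for $\tilde v$ by $Cd^2\sqrt T$.

Adding the pilot, the event $\mathcal E^c$ and the linearization error,
$$\mathbb ER_T\le BN+CB+Cd^2\sqrt T+CTd^2/N=O\big(d^2\sqrt T+B(\sqrt T+d^2)\big).\qquad∎$$
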